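# Sharp simultaneous Neymanian bounds for $2^K$ factorial designs with binary outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** With binary outcomes, the individual factorial effects in a $2^K$ design lie in a lattice. This forces effect heterogeneity and reduces the sampling variance. We prove that, for large $K$ and marginal probabilities not too close to zero or one, the lattice is the only source of forced heterogeneity for any collection of effects of order at most $K/2-6\sqrt{K\log K}$. We obtain the sharp bound on the total sampling variance of the collection, for every population size. The conclusion fails at order $K/2-c\sqrt{K\log K}$ for every $0<c<1/2$. The main step is an exact rounding theorem for tables of potential outcomes, which preserves every marginal count and every unit's effects.

## 1. Introduction

Since Fisher (1935), the main argument for factorial experiments has been that one set of units can answer many questions. An analysis therefore reports a collection of effects, such as all main effects or all interactions up to some order. In medical and behavioral studies the outcome is often binary.

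Dasgupta, Pillai and Rubin (2015) developed randomization inference for $2^K$ designs with potential outcomes. As in Neyman (1923), the sampling variance of an estimated effect involves the heterogeneity of the individual effects, which the data do not identify. Replacing that term by zero over-estimates the variance. Partial identification replaces it by the least value compatible with the marginal distributions. For two arms this was done by Robins (1988), Aronow, Green and Lee (2014) and Ding and Dasgupta (2016). For one effect in a factorial design with binary outcomes, Lu (2017, 2018) obtained a bound from the fact that a rescaled individual effect is an integer. Gao, Ge and Qian (2024) expressed general quadratic bounds as multi-marginal transport problems. Here such a problem has $2^{2^K}$ variables.

Bounds derived one effect at a time need not be attained together, because the effects of one unit satisfy joint congruences. Once all these congruences are imposed, does the binary outcome force any further heterogeneity? We show that the answer changes from no to yes at order $K/2-\Theta(\sqrt{K\log K})$. Theorem 1 constructs binary tables with prescribed marginal counts and prescribed individual effects. Theorem 2 deduces the sharp bound, and Theorem 3 shows that the range of orders is optimal up to the constant.

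The closest earlier results concern a single binary vector with prescribed low-order effects, such as the indicator of an orthogonal array. Canfield et al. (2010) treated orders $O(K/\log K)$. The general theorem of Kuperberg, Lovett and Peled (2017), extended to partitions by Lovett, Rao and Vardy (2020), needs $2^K$ to exceed the sixth power of the number of constraints. When all effects up to a given order are prescribed, this confines it to orders below $K/40$. We allow as many as $2^K/K^{O(1)}$ constraints per unit, unequal marginals, and any number of units. A threshold near $K/2$ also appears in the different problem of recovering a random Boolean function from its low-order coefficients (Chen, 2026; arXiv:2612.47375).

Section 2 sets up the problem, Section 3 proves the results, and Section 4 discusses their limits.

## 2. Neymanian inference for factorial designs

### 2.1. Factorial designs

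The treatment combinations form the set $\Omega=\{-1,1\}^K$, of size $J=2^K$. For $T\subseteq\{1,\dots,K\}$, the contrast $h_T(x)=\prod_{k\in T}x_k$ has *order* $|T|$. These vectors are orthogonal in $\mathbb R^\Omega$, with squared norm $J$. For $X\subseteq\Omega$, we write $\|v\|_X$ and $\|v\|_{1,X}$ for the Euclidean and $\ell_1$ norms of $v|_X$, omitting $X$ when $X=\Omega$.

### 2.2. Potential outcomes and factorial effects

Unit $i=1,\dots,N$ has potential outcomes $Y_i\in\{0,1\}^\Omega$, which form row $i$ of a table. The column totals are $N_x=\sum_iY_i(x)$, and the marginals are $p(x)=N_x/N$.

Fix a collection $\mathcal B$ of sets $T$. Put $\delta=2^{-(K-1)}$ and
$$\tau(v)=\big(\delta\langle h_T,v\rangle\big)_{T\in\mathcal B},\qquad \mathbb L=\tau(\mathbb Z^\Omega).$$
The individual effects $\tau(Y_i)$ belong to the lattice $\mathbb L$. Their average is $\bar\tau=\tau(p)$.

**Example 1.** For one effect, $\mathbb L=\delta\mathbb Z$. For the $K$ main effects, $\mathbb L/\delta$ is generated by $\{-1,1\}^K$. It consists of the integer vectors whose coordinates all have the same parity.

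### 2.3. Neymanian inference

Under complete randomization with $n_x\ge2$ units assigned to $x$, let $\hat p$ be the vector of observed proportions and $\hat\tau=\tau(\hat p)$. Summing the variance formula of Dasgupta et al. (2015) over $\mathcal B$ gives
$$\sum_{T\in\mathcal B}\operatorname{Var}(\hat\tau_T)=|\mathcal B|\,\delta^2\sum_x\frac{S_x^2}{n_x}-\frac{S^2_{\mathcal B}}N,$$
where
$$S_x^2=\frac{N}{N-1}p(x)\{1-p(x)\},\qquad S^2_{\mathcal B}=\frac1{N-1}\sum_i\|\tau(Y_i)-\bar\tau\|^2 .$$
The Neymanian estimator is unbiased for the first term and omits the second. For every $K$ and $N\ge2$,
$$S^2_{\mathcal B}\ \ge\ B_N(\bar\tau):=\min\Big\{\frac1{N-1}\sum_i\|t_i-\bar\tau\|^2:\ t_i\in\mathbb L,\ \sum_it_i=N\bar\tau\Big\}.\tag{1}$$
The bound is *sharp* if some binary table with the given column totals attains it.

## 3. The sharp simultaneous bound

Until the end of Theorem 2, $K$ exceeds a sufficiently large absolute constant $K_0$, and every $T\in\mathcal B$ has order at most
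$$d=\big\lfloor K/2-6\sqrt{K\log K}\big\rfloor .$$
Logarithms are natural. Put $\rho=K^{-12}$ and $\eta=K^{-18}$. A *random set of density* $\zeta$ contains each point of $\Omega$ independently with probability $\zeta$.

The $k$th *level* is the span of the contrasts of order $k$. Let $V$ be the sum of levels $0,\dots,d$, with dimension $m$ and orthogonal projection $\Pi$. Hoeffding's inequality gives $m\le K^{-72}J$. By Möbius inversion, $\Lambda=V\cap\mathbb Z^\Omega$ has the binary basis
$$\phi_T=\prod_{k\in T}(1+x_k)/2,\qquad |T|\le d.$$
The diagonal entries of $\Pi$ equal $m/J$. Suppose that $\xi$ has independent coordinates, either standard normal, or centered and bounded by one. The sub-Gaussian maximal inequality then gives
$$E\|\Pi\xi\|_\infty\le\{2(m/J)\log(2J)\}^{1/2}\le K^{-35}.\tag{2}$$

Let $V'$ be the sum of all levels of dimension at most $K^{-40}J$. Then $V\subseteq V'$ and $\dim V'\le K^{-39}J$. The group $\Gamma$ of permutations and sign changes of the factors is transitive on $\Omega$. The levels are irreducible, pairwise inequivalent representations of $\Gamma$.

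For a lattice $M$, let $\det M$ be its covolume in its span, with $\det\{0\}=1$. On the sublattices of a fixed lattice, the function
$$\psi_c(M)=-\log\det M-c\operatorname{rank}M$$
attains its maximum and satisfies $\psi_c(M\cap M')+\psi_c(M+M')\ge\psi_c(M)+\psi_c(M')$ (Stuhler, 1976; Grayson, 1984). Hence it has a smallest maximizer. This maximizer is invariant under the isometries of the lattice. It is also *saturated*: it contains every lattice point of its span.

For a rational subspace $W$, put $H(W)=\det(W\cap\mathbb Z^\Omega)\ge1$. For $X\subseteq\Omega$, let $\mathcal D_X$ be the image of $\mathbb Z^X$ in $\mathbb R^X/V|_X$. We identify this quotient with the orthogonal complement of $V|_X$. Integer lattices have determinant at least one, and $V|_X$ is spanned by $m$ binary vectors. Thus Hadamard's inequality gives
$$\det M\ge J^{-m/2}\quad\text{for every sublattice }M\subseteq\mathcal D_X.\tag{3}$$

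We need four lemmas. The first two rule out dense sublattices. The last two turn this into exact binary solutions.

**Lemma 1.** *On $V^\perp$, let $\|v\|_*^2=\rho\|v'\|^2+\|v-v'\|^2$, where $v'$ is the projection of $v$ on $V'$. In this norm, every rank-$r$ sublattice of $\mathcal D_\Omega$ has determinant at least $e^{-\eta r}$.*

*Proof.* The smallest maximizer of $\psi_\eta$ is $\Gamma$-invariant. It therefore suffices to consider $(W\cap\mathbb Z^\Omega)/\Lambda$, where $W\supseteq V$ is a sum of levels and $r=\dim W-m$. Its determinant is
$$\rho^{\{\dim(W\cap V')-m\}/2}\,H(W)/H(V).$$
If $\dim W>K^{-20}J$, this is at least $\rho^{\dim V'/2}J^{-m/2}\ge\exp(-K^{-38}J/2)\ge e^{-\eta r}$. In the remaining case we show that $H(W)^2/H(V)^2\ge\rho^{-r}$.

Write $W=\operatorname{span}\{h_T:T\in\mathcal A\}$. Then $H(W)=J^{|\mathcal A|/2}/I$, where $I$ is the greatest common divisor of the maximal minors of $(h_T(x))_{T\in\mathcal A,\,x\in\Omega}$. Equivalently, $I$ is the index in $\mathbb Z^{\mathcal A}$ of the column lattice. By orthogonality that lattice contains $J\mathbb Z^{\mathcal A}$, so $I$ is a power of two.

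Let $s_U(T)=1\{U\subseteq T\}$. Since $h_T(x)=\prod_{k:x_k=-1}\{1-2s_{\{k\}}(T)\}$, the column lattice is generated by the vectors $2^{|U|}s_U$. Choose a basis $\{s_U:U\in\mathcal U\}$ of $\mathbb F_2^{\mathcal A}$ greedily, ordering sets by size and then lexicographically. The family $\mathcal U$ contains all sets of size at most $d$. It is closed under subsets, because multiplying a dependence on earlier vectors by $s_{\{k\}}$ gives another such dependence. The determinant of these $s_U$ is odd, so
$$\log_2H(W)^2\ge\sum_{U\in\mathcal U}(K-2|U|),\qquad \log_2H(V)^2=\sum_{|U|\le d}(K-2|U|).\tag{4}$$
For the equality, note that when $W=V$ the nonzero $s_U$ form a unitriangular matrix.

Put $\lambda=20\log K$ and $\beta=\sqrt{\log K/K}$. Let $u_k=(1-\beta)^{\max(k-d,0)}$ and $\omega_k=1-u_k$. The logarithmic Sobolev inequality on the cube (Gross, 1975) implies
$$\sum_{\text{edges }UU'}\{f(U)-f(U')\}^2\ge\log\big(J/|\operatorname{supp}f|\big)\sum_Uf(U)^2 .$$
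Apply it to $f(U)=\omega_{|U|}1\{U\in\mathcal U\}$. Writing $k=|U|$, we get
$$\sum_{U\in\mathcal U,\ k>d}\{(K-\lambda)\omega_k^2-2k\omega_k\omega_{k-1}\}\ge0 .$$
Each summand exceeds $K-2k-\lambda$ by
$$-(K-2k-\lambda)u_k(1+\omega_k)+2k\omega_ku_k\beta/(1-\beta).$$
This is nonpositive when $k\le K/2-K\beta$. For larger $k$ it is at most one, because $u_k\le K^{-5}$. Hence (4) gives $H(W)^2/H(V)^2\ge2^{(\lambda-1)r}\ge\rho^{-r}$. ∎

Call a set $G\subseteq\Omega$ *good* if

- (a) $\|Q\|_G^2\ge(\rho/4)\|Q\|^2$ for all $Q\in V'$;
- (b) every $P\in V$ that is integral on $G$ belongs to $\Lambda$;
- (c) every rank-$r$ sublattice of $\mathcal D_G$ has determinant at least $K^{-r}$.

Under (a), restriction to $G$ is injective on $V$, and
$$P(x)^2\le(m/J)\|P\|^2\le K^{-50}\|P\|_G^2\qquad(P\in V,\ x\in\Omega).\tag{5}$$
Under (a) and (b), $\mathcal D_G=\mathbb Z^G/\Lambda$.

**Lemma 2.** *Supersets of good sets are good. A random set of density at least $\rho$ is good with probability at least $1-e^{-K}$.*

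*Proof.* Properties (a) and (b) pass to supersets, and Step 2 shows the same for (c).

Start with a random set of density $\rho/2$. By the matrix Chernoff inequality (Tropp, 2012), it fails (a) with probability at most $J\exp(-\rho K^{39}/16)$. Then add two batches of $\lfloor\rho J/8\rfloor$ independent uniform points. By Poissonization, the union can be coupled inside a random set of density $\rho$, except with probability at most $e^{-\rho J/16}$.

For each batch we construct a nonincreasing potential with values in $\{0\}\cup[\log2,Km]$. Each new point will reduce it in expectation by at least a fraction $K^{14}/J$. By Markov's inequality, it then vanishes at the end of the batch with probability at least $1-e^{-K^2/10}$.

*Step 1: property (b).* Let $F=\{P\in V:P|_G\text{ is integral}\}/\Lambda$. This group has at most $J^{m/2}$ elements. The first potential is $\log|F|$.

Let $X$ be the set of points at which some element of $F$ is nonintegral. It is disjoint from $G$. By (a), the unit vectors $e_x$, $x\in X$, generate a sublattice $M\subseteq\mathcal D_\Omega$ of rank $|X|$, with $*$-determinant at most one. The map $P\mapsto P1_{\Omega\setminus X}$ embeds $F$ in the saturation of $M$ modulo $M$. Lemma 1 therefore gives $\log|F|\le\eta|X|$. Adding a point of $X$ at least halves $|F|$, which gives the required decrease.

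*Step 2: the potential for (c).* Assume (a) and (b), and put $\psi=\psi_{\log K}$. Let $M$ be its smallest maximizer in $\mathcal D_G$, of rank $r$. Define
$$\Theta=\psi(M)+r.$$
Then $\Theta\le Km$ by (3), and $\Theta=0$ is equivalent to (c).

For $x\notin G$, restriction gives a surjection $\pi:\mathcal D_{G\cup\{x\}}\to\mathcal D_G$ with kernel $\mathbb Ze_x$. Suppose an integer vector $z$ has least squares fit $P\in V$ on $G$, with residual $w$. Its squared norm in $\mathcal D_{G\cup\{x\}}$ is
$$\|w\|^2+\frac{\{z(x)-P(x)\}^2}{1+\gamma_x},\qquad \gamma_x=\sup_{0\ne Q\in V}\frac{Q(x)^2}{\|Q\|_G^2}\le1.\tag{6}$$

Let $M^+$ be the new smallest maximizer. Among sublattices containing $e_x$, the lattice $\pi^{-1}M$ maximizes $\psi$. Supermodularity gives $\psi(M^+\cap\pi^{-1}M)\ge\psi(M^+)$, so $\pi M^+\subseteq M$. There are three cases.

- If $e_x\in M^+$, then $\psi(M^+)\le\psi(M)+\log\sqrt2-\log K$, and the rank rises by at most one. So $\Theta$ drops by at least one.
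- If $\pi$ maps $M^+$ injectively onto a proper subgroup of $M$, then either the rank falls or the index is at least two. So $\Theta$ drops by at least $\log2$.
- Otherwise $\pi:M^+\to M$ is a bijection and a contraction, so $\Theta$ does not increase.

Let $\sigma$ be the sum of the drops over all $x$. It remains to prove $\sigma\ge K^{14}\Theta$. Suppose this fails, so that $r\ge1$.

*Step 3: extending $M$ beyond $G$.* Let $X$ now be the set of points whose drop is at least $1/5$. Lift a basis of $M$ to obtain linear maps $z$ and $P$ on $\operatorname{span}M$ such that
$$z(M)\subseteq\mathbb Z^G,\qquad P(w)\in V,\qquad w=z(w)-P(w)\ \text{ on }G.$$
For $x\notin G\cup X$ the third case holds. For $w\in M$, there is then a unique integer $z(w)(x)$ for which the extended vector represents the preimage of $w$ in $M^+$. This integer is additive in $w$. Setting $z(w)=0$ on $X$, we obtain a linear map with $z(M)\subseteq\mathbb Z^\Omega$.

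Let $\ell(w)=z(w)-P(w)$ off $X$, and $\ell(w)=0$ on $X$. Write $\ell_x$ for its coordinate functionals. For $x\in G$ we have $\|\ell_x\|\le1$, and $\sum_{x\in G}\|\ell_x\|^2=r$. For $x\notin G\cup X$, (6) shows that the drop is at least $\frac12\log(1+\|\ell_x\|^2/2)$. Thus $\|\ell_x\|\le1$, and the drop is at least $\|\ell_x\|^2/5$. Consequently
$$|X|+r\ \le\ b:=|X|+\sum_x\|\ell_x\|^2\ \le\ 5\sigma+r\ \le\ 6K^{14}\Theta .$$

Let $r'$ be the codimension in $\operatorname{span}M$ of the subspace $\{w:z(w)\in V'+\mathbb R^X\}$. For $w$ in this subspace, $\ell(w)$ agrees off $X$ with some $Q\in V'$. By (a), $\rho\|Q\|^2\le4\|w\|^2$. So the $*$-norm of $z(w)$ modulo $V+\mathbb R^X$ is at most $2\|w\|$ on this subspace. For all $w$, it is at most $\sqrt J\|w\|$.

Apply Lemma 1 to the sublattice generated by $\mathbb Z^X$ and $z(M)$, which has rank $|X|+r$. With Hadamard's inequality,
$$e^{-\eta b}\le2^rJ^{r'/2}\det M .$$
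Since $\log\det M=-\psi(M)-r\log K$, this gives $\Theta\le Kr'/2+\eta b$. As $\eta b\le\Theta/2$, we conclude that
$$\Theta\le Kr',\qquad b\le6K^{15}r'.$$

*Step 4: many images of $M$ give a contradiction.* Let $k=\lceil4Km/r'\rceil$. Since $1\le r'\le Km$, we have $4Km\le kr'\le5Km$ and $kb\le30K^{16}m\le J$. Choose $g_1,\dots,g_k$ independently and uniformly in $\Gamma$.

Let $W$ and $W_0$ be the projections on $V'^\perp$ of $\mathbb R^X+z(\operatorname{span}M)$ and of $\mathbb R^X$. Then $\dim W\le b$ and $\dim W-\dim W_0=r'$. Every level in $V'^\perp$ has dimension above $K^{-40}J$. By Schur's lemma, the expected projection on $g_tW$ has operator norm at most $K^{40}b/J$. The dimension of an intersection is at most the trace of the product of the two projections. Adding the spaces one at a time, we obtain
$$E\Big\{k\dim W-\dim\sum_tg_tW\Big\}\le K^{40}k^2b^2/J\le900m .$$
Hence, with probability at least $1/2$,
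$$\dim\sum_tg_tW-\dim\sum_tg_tW_0\ge kr'-1800m\ge3Km.\tag{7}$$
For each $x$, the sum $\sum_t\|\ell_{g_t^{-1}x}\|^2$ has independent terms in $[0,1]$ and mean at most $kb/J\le1$. It exceeds $K$ with probability at most $e^{2-K}$. We can therefore fix the $g_t$ so that (7) holds and all $J$ of these sums are at most $K$.

Put $Z=\Omega\setminus\bigcup_tg_tX$ and consider the homomorphism
$$M^k\to\mathcal D_Z,\qquad(w_t)\mapsto\sum_tg_tz(w_t).$$
By (7), its rank $s$ is at least $3Km$. Replace $Z$ by a subset of at most $m+s$ points on which the rank is still $s$. Modulo $V$, the map equals $\sum_tg_t\ell(w_t)$ on $Z$, so its squared Hilbert–Schmidt norm is at most $K(m+s)$. The product of its nonzero singular values is therefore at most
$$\{K(m+s)/s\}^{s/2}\le K^{s/2}e^{m/2}.$$

Since $M$ maximizes $\psi$, every torsion-free quotient of $M$ of rank $j$ has determinant at most $K^{-j}$. The same follows for $M^k$ by adding its summands one at a time. Together with (3), this gives
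$$J^{-m/2}\le K^{-s}K^{s/2}e^{m/2}.$$
Hence $s\le Km$, a contradiction. ∎

The next lemma starts from Fourier inversion, as do Kuperberg et al. (2017), Hoberg and Rothvoss (2019) and Franks and Saks (2020). We compare the regions of integration directly, so no Gaussian approximation is needed. We use two published results.

- *Reverse Minkowski theorem* (Regev and Stephens-Davidowitz, 2024). If all sublattices of a rank-$n$ lattice have determinant at least one, then $\sum_ve^{-\pi t^2\|v\|^2}\le3/2$ for $t=10(\log n+2)$.
- *Dual Sudakov inequality* (Ledoux and Talagrand, 1991, Section 3.3). The Euclidean ball of radius $a$ in $V$ is covered by at most $\exp\{Ca^2(E\|\Pi\xi\|_\infty)^2/\alpha^2\}$ sup-norm balls of radius $\alpha$. Here $\xi$ is standard normal and $C$ is absolute.

**Lemma 3.** *Suppose $R\subseteq\Omega$ contains $K^6$ disjoint good sets, and $\sum_{x\in R}P(x)$ is even for all $P\in\Lambda$. Then some $\varepsilon\in\{-1,1\}^R$ satisfies $\sum_{x\in R}\varepsilon_xP(x)=0$ for all $P\in V$.*

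*Proof.* By the parity assumption, $P\mapsto\exp\{i\pi\sum_R\varepsilon_xP(x)\}$ is a character of $V/\Lambda$. The proportion of successful signs is therefore the average of $\prod_{x\in R}\cos\{\pi P(x)\}$ over $V/\Lambda$.

For $w\in\mathbb R^R$, let $\Phi(w)=\prod_x\cos(\pi w_x)$ if $\|w\|_\infty<1/2$, and $\Phi(w)=0$ otherwise. For $z\in\mathbb Z^R$, define
$$I(z)=\int_V\Phi(z-P|_R)\,dP,\qquad\kappa(z)=\max_{P\in V}\Phi(z-P|_R).$$
Splitting according to the nearest integer vector shows that the average is a positive multiple of
$$\sum_{z\in\mathbb Z^R/\Lambda}(-1)^{\sum_xz_x}I(z).$$

We have $\cos(a+b)\cos(a-b)\le\cos^2a\cos^2b$. Omitting restrictions to $R$ from the notation, it follows that
$$\{\Phi(z-P)\Phi(-z-P')\}^{1/2}\le\kappa(z)\,\Phi\{-(P+P')/2\}.$$
The Prékopa–Leindler inequality and $I(-z)=I(z)$ give $I(z)\le\kappa(z)I(0)$. Since $I(0)>0$, it suffices to prove $\sum_{z\ne0}\kappa(z)<1$.

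For each nonzero class with $\kappa(z)>0$, fix a maximizer $w=z-P$ and put $s=\lceil\|w\|^2\rceil$. Then $\kappa(z)^{1/2}\le e^{-\pi^2\|w\|^2/4}\le e^{-2(s-1)}$. Choose one of the good sets $G$ with $\|w\|_G^2\le s/K^6$.

We first note that $s\ge K^4$. If $z$ is nonzero in $\mathcal D_G$, this follows from (c). Otherwise we may take $z|_G=0$. Then $\|P\|_G^2\le s$ and $|P(x)|>1/2$ for some $x$, so it follows from (5).

Fix $s$ and $G$. The reverse Minkowski theorem, applied to $K\mathcal D_G$, leaves at most $2\exp(400K^4s/K^6)\le2e^{s/K}$ possibilities for the class of $z$ in $\mathcal D_G$. Fix this class and a representative for it, and normalize $z$ to agree with that representative on $G$. If $P_0$ is its least squares fit on $G$, then (a) gives $\|P-P_0\|^2\le4s/\rho$. By the dual Sudakov inequality and (2), $P$ is within $1/30$ in sup-norm of one of at most $e^{s/K}$ centers.

Fix the center too. At each $x\in R$, at most two integers are now possible for $z_x$. If two are possible, both force $|w_x|>1/2-1/15$, and hence $\cos(\pi w_x)^{1/2}<1/2$. Summing coordinate by coordinate, the values $\kappa(z)^{1/2}$ for this center total at most one. Therefore
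$$\sum_{z\ne0}\kappa(z)\le\sum_{s\ge K^4}2K^6e^{2s/K}e^{-2(s-1)}<1 .\qquad∎$$

Call $Z\subseteq\Omega$ *absorbing* if, whenever $\|u\|_\infty\le K^{-5}$ and $\tau(\tfrac121_Z+u)\in\mathbb L$, some $F\subseteq Z$ satisfies $\tau(1_F)=\tau(\tfrac121_Z+u)$. The next proof uses the $\ell_1$ sampling idea of Talagrand (1990) and the digit-by-digit rounding of Lovász, Spencer and Vesztergombi (1986).

**Lemma 4.** *A random set $Z$ of density $\zeta\ge K^{-3}$ is absorbing with probability at least $1-K^{-20}$. In particular, $\Omega$ is absorbing.*

*Proof.* Label the points of $Z$ independently so as to form disjoint random sets $G_{ja}$ of density $\rho$, for $1\le j\le2K$ and $1\le a\le K^6$. Their union $A$ has density $2K^{-5}$. Put $G_0=Z\setminus A$.

For a random set $X$ of density $q$, symmetrization, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) and (2) give
$$E\sup_{P\in V,\ \|P\|_1\le1}\big|\|P\|_{1,X}-q\|P\|_1\big|\le4E\|\Pi(\xi1_X)\|_\infty\le4K^{-35},$$
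where $\xi$ has independent uniform signs. Combine this with Markov's inequality and Lemma 2. With probability at least $1-K^{-20}$, the sets $G_0$ and $G_{ja}$ are all good, and
$$\|P\|_{1,A}\le3K^{-5}\|P\|_1,\qquad\|P\|_{1,G_0}\ge\tfrac12K^{-3}\|P\|_1\qquad(P\in V).\tag{8}$$
Assume this event, and let $y^*=\tfrac121_Z+u$ be as in the definition.

We first make all inner products with $\Lambda$ integral. Choose $z\in\mathbb Z^\Omega$ with $\tau(z)=\tau(y^*)$, and write
$$\Pi(z-y^*)=\sum_{|T|\le d,\ T\notin\mathcal B}c_Tv_T,\qquad v_T=2^dh_T/J.$$
Each $v_T$ has integer inner products with $\Lambda$. Subtract from each $c_T$ an independent unbiased rounding to a neighboring integer. Since $4^d\le J$, the calculation in (2) shows that some resulting sum has sup-norm at most $K^{-35}$. Add this sum to $u$. Then $\tau(y^*)$ is unchanged, $\|u\|_\infty\le2K^{-5}$, and $\langle y^*,\Lambda\rangle\subseteq\mathbb Z$.

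Let $y$ equal $2^{-j}$ on $G_{ja}$, equal $1/2$ on $G_0$, and vanish off $Z$. By (8),
$$|\langle y^*-y,P\rangle|\le8K^{-2}\|P\|_{1,G_0}\qquad(P\in V).$$
By the Hahn–Banach theorem, we can change each entry on $G_0$ by at most $8K^{-2}$ so that $\Pi y=\Pi y^*$.

Next we make $y$ dyadic. The vector $4^Ky|_{G_0}$ has integer inner products with $\Lambda$. By (b), $\Lambda|_{G_0}$ is a direct summand of $\mathbb Z^{G_0}$, so some integer vector on $G_0$ has the same inner products. All such vectors form a coset of the lattice dual to $\mathcal D_{G_0}$. The covering radius of a rank-$n$ lattice, multiplied by the shortest nonzero length in its dual, is at most $n/2$ (Banaszczyk, 1993). By (c), this coset has a point within distance $KJ$ of $4^Ky|_{G_0}$. Changing entries on $G_0$ by at most $K/J$, we may thus assume
$$y\in[0,1]^\Omega\cap4^{-K}\mathbb Z^\Omega,\qquad\Pi y=\Pi y^*.$$

Finally, for $j=2K,\dots,1$ in turn, let $R=\{x:2^jy(x)\text{ is odd}\}$. This set contains every $G_{ja}$, since earlier steps have not changed those entries. Moreover, for $P\in\Lambda$,
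$$\sum_{x\in R}P(x)\equiv2^j\langle y,P\rangle\equiv0\pmod2.$$
Take $\varepsilon$ from Lemma 3 and add $2^{-j}\varepsilon$ to $y$ on $R$. This removes one binary digit, preserves $\Pi y$, and keeps $y$ in $[0,1]^\Omega$ with support in $Z$. At the end, $y$ is the required indicator. ∎

We can now construct entire tables of potential outcomes.

**Theorem 1.** *Let $K\ge K_0$, and let all effects in $\mathcal B$ have order at most $K/2-6\sqrt{K\log K}$. Let $N$ be arbitrary. Suppose $y_1,\dots,y_N\in[2/K,1-2/K]^\Omega$ satisfy $\sum_iy_i\in\mathbb Z^\Omega$ and $\tau(y_i)\in\mathbb L$ for all $i$. Then there are $Y_1,\dots,Y_N\in\{0,1\}^\Omega$ with*
$$\sum_iY_i=\sum_iy_i,\qquad\tau(Y_i)=\tau(y_i)\quad(i=1,\dots,N).$$

*Proof.* We first show that any $v\in\mathbb R^\Omega$ with $\tau(v)\in\mathbb L$ has an integer approximation $\tilde v$ with $\tau(\tilde v)=\tau(v)$ and $\|\tilde v-v\|_\infty\le3/2$. Round the coordinates of $v$, independently and without bias, to neighboring points of $\mathbb Z+1/2$. By (2), some outcome $v'$ has $\|\Pi(v-v')\|_\infty\le K^{-35}$. Since $\Omega$ is absorbing, there is a set $F$ with $\tau(1_F)=\tau\{\tfrac12+\Pi(v-v')\}$. Take $\tilde v=v'-\tfrac12+1_F$.

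If $N>6K$, divide the units into consecutive groups of sizes between $3K$ and $6K$. Let $v_a$ be the sum of the rows in the first $a$ groups. Choose $\tilde v_a$ as above, leaving the empty sum and the full sum unchanged. Distribute $(\tilde v_a-v_a)-(\tilde v_{a-1}-v_{a-1})$ equally among the rows of group $a$. Each group now has integer column totals, and no individual effect has changed. It thus suffices to treat $N\le6K$, with entries in $[1/K,1-1/K]$. In this case $1\le N_x\le N-1$.

Construct a random table $y^0$ with independent columns, as follows. With probability $1/K$, column $x$ selects a uniform $i\in\{1,\dots,N-1\}$. It places $1/2$ in rows $i$ and $i+1$, and a fixed binary pattern with $N_x-1$ ones in the other rows. Let $\bar c$ be the conditional mean of this column. The vector
$$\frac{(y_i(x))_{i\le N}-\bar c/K}{1-1/K}$$
lies in $[0,1]^N$ and has total $N_x$. It is therefore a mixture of binary columns with $N_x$ ones. With the remaining probability, draw the column from this mixture. Then $Ey^0=y$, and every column total is correct.

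Let $Z_i$ be the set of columns that selected $i$. It is a random set of density $1/\{K(N-1)\}\ge K^{-3}$. Put
$$u_i=\Pi\sum_{j\le i}(y_j-y_j^0).$$
By (2), $E\|u_i\|_\infty\le6K^{-34}$. By Lemma 4 and a union bound, there is an outcome for which every $Z_i$ is absorbing and every $\|u_i\|_\infty\le K^{-5}$.

The vector $\sum_{j\le i}y_j^0-\tfrac121_{Z_i}$ is integral, so $\tau(\tfrac121_{Z_i}+u_i)\in\mathbb L$. Choose $F_i\subseteq Z_i$ whose indicator has these effects. In column $x\in Z_i$, replace the two halves by $(1,0)$ if $x\in F_i$, and by $(0,1)$ otherwise. The resulting table $Y$ is binary and has the correct column totals. For every $i$, it satisfies $\sum_{j\le i}\tau(Y_j)=\sum_{j\le i}\tau(y_j)$. Taking differences completes the proof. ∎

**Theorem 2.** *Let $K$ and $\mathcal B$ be as in Theorem 1. For every $N\ge2$ and all counts with $3/K\le N_x/N\le1-3/K$, the bound (1) is sharp. Hence the largest total sampling variance compatible with the marginals is*
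$$|\mathcal B|\,\delta^2\sum_x\frac{S_x^2}{n_x}-\frac{B_N(\bar\tau)}N .$$

*Proof.* Let $t_1,\dots,t_N$ attain the minimum in (1). Moving the lattice vector $\tau(e_x)$ from $t_i$ to $t_j$ cannot decrease the objective. Thus $|\langle t_i-t_j,\tau(e_x)\rangle|\le\|\tau(e_x)\|^2=\delta^2|\mathcal B|$. Averaging over $j$ gives
$$\Big|\sum_{T\in\mathcal B}(t_{iT}-\bar\tau_T)h_T(x)\Big|\le\delta|\mathcal B|\le2K^{-72}.$$
Define $y_i=p+\tfrac12\sum_{T\in\mathcal B}(t_{iT}-\bar\tau_T)h_T$. These vectors lie in $[2/K,1-2/K]^\Omega$, sum to $Np$, and satisfy $\tau(y_i)=t_i$. Apply Theorem 1. ∎

In particular, the least possible heterogeneity depends on the $2^K$ marginals only through $\bar\tau$. All effects in $\mathcal B$ can be constant across units exactly when $\bar\tau\in\mathbb L$. A counting argument shows that the range of orders cannot be enlarged by much.

**Theorem 3.** *Fix $0<c<1/2$ and let $K$ be sufficiently large. Let $\mathcal B$ consist of all effects of orders $1,\dots,d'$, where $K/2-c\sqrt{K\log K}\le d'\le K/2$. For some $N$ and some marginals in $[1/4,3/4]$, we have $B_N(\bar\tau)=0$, although $S^2_{\mathcal B}>0$ for every compatible binary table.*

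*Proof.* Define $V$ and $m$ with $d'$ in place of $d$. The equality in (4) holds for any order. With Stirling's formula, it gives
$$\log_2H(V)=\frac K2\binom{K-1}{d'}\ge JK^{1/2-2c^2-o(1)}>4J .$$

Let $\mu(v)=(\langle v,\phi_T\rangle)_{|T|\le d'}$. Then $\mu(\mathbb Z^\Omega)=\mathbb Z^m$, and the zonotope $\mu([1/4,3/4]^\Omega)$ is symmetric about an integer point. Its volume is $2^{-m}$ times the sum of the absolute maximal minors of $\mu$. By the Cauchy–Binet formula, this is at least $2^{-m}H(V)$. By van der Corput's form of Minkowski's theorem, it contains at least $4^{-m}H(V)>2^{2J}$ integer points.

Each such point is $\mu(p)$ for a rational $p\in[1/4,3/4]^\Omega$ with $\tau(p)\in\mathbb L$. It is determined by $\tau(p)$ and the integer $\sum_xp(x)$. We thus obtain more than $2^{2J}/(J+1)>2^J$ different values of $\tau(p)$. One of them is not the effect vector of any binary row. Take the corresponding $p$, and any $N$ for which $Np$ is integral. ∎

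For the most commonly reported effects, the bound has a closed form.

**Example 2.** Let $\mathcal B$ be the $K$ main effects. Let $a_k\in[0,1]$ be the distance from $\bar\tau_k/\delta$ to the nearest even integer, and let $a_*$ be a median chosen among the $a_k$. For all $K$ and $N\ge2$,
$$B_N(\bar\tau)=\frac{N\delta^2}{N-1}\Big\{\sum_ka_k(1-a_k)+\sum_k|a_k-a_*|\Big\}.\tag{9}$$

To see this, let $o$ be the proportion of units for which $t_i/\delta$ has odd coordinates. Reflect and shift coordinate $k$ by an even integer so that its mean is $a_k$. Its mean square is at least $o$, and its mean squared distance from one is at least $1-o$. Its variance is therefore at least $a_k(1-a_k)+|a_k-o|$. The sum over $k$ is least at $o=a_*$. Equality is attained with values in $\{-1,0,1\}$ when $a_k\le a_*$, and in $\{0,1,2\}$ otherwise. The required counts are integers, because the integers $Na_k$ have a common parity.

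When $|\bar\tau_k|\le\delta$, the $k$th term of the first sum gives the bound of Lu (2018). The second sum arises only when effects are considered together. For instance, take $K=3$, $N=40$ and $\bar\tau=(0.25,0,0)$. All three separate bounds vanish, whereas (9) gives $S^2_{\mathcal B}\ge0.064$.

Substituting $\hat\tau$ into the right side of (9) and dividing by $N$ gives a nonnegative correction, to be subtracted from the sum of the Neymanian variance estimators.

## 4. Concluding remarks

For binary outcomes with interior marginals, the least heterogeneity of a collection of factorial effects is given exactly by a lattice problem, up to order $K/2-\Theta(\sqrt{K\log K})$. The bounds (1) and (9) are valid for every design. Their sharpness is proved only for $K\ge K_0$, and our $K_0$ is far beyond the size of practical experiments. The numerical correction in (9) is also small when $K$ is large.

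Two questions remain. The first is to find the smallest designs, and the widest range of marginals, for which (1) is sharp for a given collection, such as the main effects and two-factor interactions. The second is to determine the best constant in the threshold, which Theorems 2 and 3 place between $1/2$ and $6$.

## References

- Aronow, P. M., Green, D. P. and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. *Ann. Statist.* 42.
- Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296.
- Canfield, E. R., Gao, Z., Greenhill, C., McKay, B. D. and Robinson, R. W. (2010). Asymptotic enumeration of correlation-immune Boolean functions. *Cryptogr. Commun.* 2.
- Chen, Y. (2026). Low-degree Fourier threshold for random Boolean functions. arXiv:2604.13493.
- Dasgupta, T., Pillai, N. S. and Rubin, D. B. (2015). Causal inference from $2^K$ factorial designs by using potential outcomes. *J. R. Stat. Soc. B* 77.
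- Ding, P. and Dasgupta, T. (2016). A potential tale of two-by-two tables from completely randomized experiments. *J. Amer. Statist. Assoc.* 111.
- Fisher, R. A. (1935). *The Design of Experiments*. Oliver and Boyd.
- Franks, C. and Saks, M. (2020). On the discrepancy of random matrices with many columns. *Random Structures Algorithms* 57.
- Gao, Z., Ge, S. and Qian, J. (2024). Bridging multiple worlds: multi-marginal optimal transport for causal partial-identification problem. arXiv:2406.07868.
- Grayson, D. R. (1984). Reduction theory using semistability. *Comment. Math. Helv.* 59.
- Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.
- Hoberg, R. and Rothvoss, T. (2019). A Fourier-analytic approach for the discrepancy of random set systems. *Proc. SODA*.
- *How many Fourier levels determine a random Boolean function?* Preprint, arXiv:2612.47375.
- Kuperberg, G., Lovett, S. and Peled, R. (2017). Probabilistic existence of regular combinatorial structures. *Geom. Funct. Anal.* 27.
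- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lovász, L., Spencer, J. and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European J. Combin.* 7.
- Lovett, S., Rao, S. and Vardy, A. (2020). Probabilistic existence of large sets of designs. *J. Combin. Theory A* 176.
- Lu, J. (2017). Sharpening randomization-based causal inference for $2^2$ factorial designs with binary outcomes. arXiv:1711.04432.
- Lu, J. (2018). Improved Neymanian analysis for $2^K$ factorial designs with binary outcomes. arXiv preprint.
- Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in *Statist. Sci.* 5 (1990).
- Regev, O. and Stephens-Davidowitz, N. (2024). A reverse Minkowski theorem. *Ann. of Math.* 199.
- Robins, J. M. (1988). Confidence intervals for causal parameters. *Stat. Med.* 7.
- Stuhler, U. (1976). Eine Bemerkung zur Reduktionstheorie quadratischer Formen. *Arch. Math.* 27.
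- Talagrand, M. (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.* 108.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
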